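# Beyond connected components: graph clustering functions that satisfy Kleinberg's axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg's impossibility theorem fails on graphs, where edge weights can be zero: as van Laarhoven and Marchiori observed, connected components satisfies all three of his axioms. We ask what else becomes possible for clustering functions that are also permutation invariant and local. Even without richness, such a function either returns only singletons, or never leaves a node with more than a constant number of neighbors in another cluster. The constant can be arbitrarily large. With richness the answer is arithmetic. A partition into several clusters can be returned on a connected graph if and only if its cluster sizes have a common divisor greater than one. Connected graphs with a prime number of nodes are never split, and neither are 2-connected graphs. A new family, balanced block clustering, attains all permitted partitions. On connected graphs whose size is an odd prime power, it gives the finest clustering that the axioms allow.

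## 1 Introduction

Kleinberg (2002) proved that no distance based clustering function is scale invariant, rich and consistent. Ackerman and Ben-David (2008) avoided this obstacle by placing axioms on quality functions, and van Laarhoven and Marchiori (2014) carried that approach over to weighted graphs.

Along the way, van Laarhoven and Marchiori noticed that on graphs the obstacle is absent. The function that returns the connected components satisfies Kleinberg's axioms as they stand. They set this example aside by requiring continuity.

In this paper we ask how large this exception is. *Can any other function satisfy the axioms, and if so, which connected graphs can it split?* Besides Kleinberg's axioms we keep two requirements from their framework, permutation invariance and locality. Thus a function must choose one clustering of every graph, without using the names of the nodes to settle ties.

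There are two answers. Without richness, what matters is whether the number of neighbors that a node has in another cluster stays bounded. With richness, what matters is divisibility. For instance, two cliques of 100 and 102 nodes joined by one edge can be separated. Cliques of 100 and 101 nodes cannot, however weak that edge is.

Sections 2 and 3 give the notation and the axioms. Section 4 establishes the degree bound and its converse. Section 5 derives the restrictions imposed by richness, and Section 6 introduces functions that match them. The longer proofs are in the appendices.

### 1.1 Related Work

The closest work is that of Willson and Warnow (2024). They stated Kleinberg's axioms for unweighted graphs, added several others, and showed that optimizing the constant Potts model of Traag et al. (2011) satisfies all of them. Permutation invariance is not on their list, and the Potts model can have several optima. Section 6.1 shows that impossibility returns when a permutation invariant choice is required.

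Strazzeri and Sánchez-García (2022) fixed a connected graph with at least three nodes and varied its positive weights. They showed that a scale invariant and consistent function must miss some partition into connected clusters. We let the edge set vary, so that the axioms can be satisfied, and determine which partitions remain. Browet et al. (2016) proved impossibility results for quality functions under continuity, which we do not assume. Kuroda et al. (2026) reconciled the axioms by returning a hierarchy.

Carlsson and Mémoli (2013) classified clustering functions under functoriality, which implies that strengthening an edge never breaks up a cluster. The functions of Section 6 do not have that property.

Our use of scaling in Lemma 1(c) is Kleinberg's argument. The main outside tool is a theorem of Yeo (1997) on edge-colored graphs.

## 2 Definitions and Notation

A *graph* $G=(V,E)$ has a finite node set $V$ and symmetric weights $E(i,j)\ge0$, with self loops allowed. Two distinct nodes form an *edge* if their weight is positive. Neighbors, cliques and connectivity refer to these edges. A graph described without weights has unit edge weights and no loops. We write $G[U]$ for the subgraph induced by $U$.

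A *thinning* of $G$ is a graph on the same nodes, all of whose edges are edges of $G$. Its weights and loops are otherwise arbitrary.

A *clustering function* $F$ assigns to each graph $G$ a partition $F(G)$ of its nodes. We call $G$ *whole* if $F(G)=\{V\}$, and *split* otherwise. An edge is *cut* if its ends lie in different clusters. If $U$ is a union of clusters of $F(G)$, its *completion* is $G[U]$ with edges added to make each cluster a clique.

A graph $G'$ is a *$C$-consistent improvement* of $G$ if it arises by weakly raising weights inside clusters of $C$, loops included, and weakly lowering weights between them.

## 3 Axioms for Graph Clustering Functions

The first three properties are Kleinberg's.

**Definition 1 (Scale invariance).** $F(\alpha G)=F(G)$ for all $G$ and $\alpha>0$.

**Definition 2 (Consistency).** $F(G')=F(G)$ whenever $G'$ is an $F(G)$-consistent improvement of $G$.

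**Definition 3 (Richness).** Every partition of a finite set is $F(G)$ for some graph $G$ on that set.

In terms of quality functions, consistency says that the indicator $\mathbf 1[C=F(G)]$ is monotonic. Next, the result should depend neither on the names of the nodes nor on unrelated data.

**Definition 4 (Permutation invariance).** $F(f(G))=f(F(G))$ for every bijection $f:V\to V'$.

**Definition 5 (Locality).** If $G$ is the disjoint union of $G_1$ and $G_2$, then $F(G)=F(G_1)\cup F(G_2)$.

This is a weak form of locality, related to that of Ackerman et al. (2010). It holds whenever $F$ has connected clusters and is the unique optimum of a quality function that is local in the sense of van Laarhoven and Marchiori.

We call $F$ *admissible* if it is scale invariant, consistent, permutation invariant and local. Richness will always be mentioned separately.

### 3.1 First Consequences

**Lemma 1.** *Let $F$ be admissible, and let $U$ be a union of clusters of $F(G)$.*

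*(a) $F(G[U])$ consists of those same clusters.*

*(b) Every cluster is connected.*

*(c) Every thinning of a split graph is split.*

*(d) If $U$ contains at least two clusters, then every thinning of its completion is split.*

*Proof.* Deleting the edges that leave $U$ is a consistent improvement, so locality gives (a). Each cluster is therefore whole, while disconnected graphs are split. This gives (b).

For (c), suppose that a thinning $H$ of $G$ is whole. Add $1$ to every loop of $G$, which leaves $F(G)$ unchanged. For small $\alpha$ the result is a $\{V\}$-consistent improvement of $\alpha H$, so $G$ is whole. Part (d) follows from (a), consistency and (c). ∎

We refer to (a) as *restriction*. The function that always returns singletons is admissible, and we call it *trivial*. For any other admissible function, let $s\ge2$ be the smallest size of a non-singleton cluster that it ever returns.

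Two nodes are *twins* if swapping them preserves all weights. A *thick star* consists of a clique of at least $s$ nodes, its *core*, and zero or more *leaves*, each adjacent to exactly the core.

**Lemma 2.** *Let $F$ be admissible and non-trivial.*

*(a) Every clique with at least $s$ nodes is whole.*

*(b) In any graph, a clique of at least $s$ mutual twins lies in one cluster.*

*(c) Every thick star is whole.*

*(d) A singleton cluster has fewer than $s$ neighbors in any other cluster.*

*Proof.* A set of mutual twins either lies in one cluster or consists of singleton clusters. Indeed, if a twin $u$ shares its cluster with a node $v$, then swapping $u$ with a twin $u'\ne v$ shows that $u'$ is in that cluster too.

Restriction to a cluster of size $s$ and Lemma 1(c) show that cliques on $s$ nodes are whole. By restriction again, $s$ mutually adjacent nodes cannot all be singleton clusters. This proves (b), and with Lemma 1(c) also (a).

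For (c) we may take unit weights, so the core lies in one cluster. A leaf outside that cluster is a singleton, and then by symmetry all leaves are. Restricting to the core and one leaf contradicts (a).

If (d) failed, the completion of the two clusters could be thinned to a thick star. ∎

In particular, an admissible function is rich if and only if it is non-trivial with $s=2$.

## 4 Edges Between Clusters

Connected components allows no edges between clusters. Any other non-trivial admissible function allows only a graph of bounded degree between two clusters, regardless of their sizes and of the weights.

**Theorem 3.** *Let $F$ be admissible and non-trivial. In every clustering $F(G)$, each node has fewer than $33s^2(s+1)^2$ neighbors in each cluster other than its own.*

Appendix A contains the proof. It runs Euclid's algorithm on the two cluster sizes, repeatedly thinning the larger cluster so that it contains a mirror image of the smaller one.

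### 4.1 Clique Closure

Conversely, every fixed degree can be tolerated. The construction is a variant of clique percolation (Palla et al., 2005) and graph bootstrap percolation (Balogh et al., 2012).

Fix $r\ge2$. Call a clustering $C$ *closed* for $G$ if, after its clusters are made into cliques, every clique on $r$ nodes lies inside a cluster. The clustering $\{V\}$ is closed, and so is the coarsest common refinement of two closed clusterings. Hence there is a finest closed clustering, the *$r$-clique closure* of $G$. For $r=2$ it is connected components.

**Theorem 4.** *The $r$-clique closure is admissible. If $r>2t$, it returns $C$ whenever the clusters of $C$ are cliques of at least $r$ nodes and each node has at most $t$ neighbors outside its cluster.*

*Proof.* Of the four axioms, only consistency needs an argument. Let $C$ be the closure of $G$, and let $D$ be the closure of a $C$-consistent improvement $G'$. Since $C$ is closed for $G'$, $D$ refines $C$.

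Take an $r$-clique of $G$ with the clusters of $D$ made into cliques. It lies inside a cluster of $C$, where $G'$ has every edge of $G$. As $D$ is closed for $G'$, the clique lies inside a cluster of $D$. So $D$ is closed for $G$, and $D=C$.

For the second claim, suppose that a clique contains $u\in c$ and $v\notin c$ for some $c\in C$. Its nodes outside $c$ are neighbors of $u$, and those inside $c$ are neighbors of $v$, so it has at most $2t$ nodes. Thus $C$ is closed. No closed clustering divides a clique of at least $r$ nodes, so $C$ is the finest one. ∎

The two theorems give a threshold for planted partitions.

**Corollary 5.** *Take two cliques of $n$ nodes, and include each edge between them independently with probability $q$. If $q\ge n^{-1-o(1)}$, every admissible function returns the two cliques with probability tending to $0$. If $q\le n^{-1-\epsilon}$ for a fixed $\epsilon>0$, some admissible function returns them with probability tending to $1$.*

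*Proof.* In the first case, fix $t$. The $n$ nodes of one clique independently have at least $t$ outside neighbors with probability $n^{-o(1)}$, so Theorem 3 applies. In the second case, let $t=\lceil1/\epsilon\rceil$. The probability that some node has more than $t$ outside neighbors is at most $2n(nq)^{t+1}\to0$, so Theorem 4 applies. ∎

## 5 Rich Clustering Functions

For $r\ge3$ the clique closure never returns a cluster of two nodes, so it is not rich. Richness restricts matters much further. The first restriction holds on each fixed node set, and does not need locality.

**Theorem 6.** *Let $F$ be scale invariant, consistent, permutation invariant and rich. If $F$ splits a connected graph, then no cluster is a singleton, and the graph has a cut node. In particular, every 2-connected graph is whole.*

The proof is given in Appendix B. The second restriction concerns the sizes of the clusters.

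**Theorem 7.** *If a rich admissible function splits a connected graph, then the cluster sizes have a common divisor greater than one. In particular, every connected graph with a prime number of nodes is whole.*

*Proof.* The $(a,b)$-*barbell* consists of two cliques of sizes $a$ and $b$ joined by one edge. Write $a\bowtie b$ if it is split. By Lemma 1(d), the sizes of any two clusters joined by an edge are related in this way. The number $1$ is related to nothing. Otherwise some star would be split, and one of its leaves would be a singleton, contrary to Theorem 6.

The $(a,b,c)$-*chain* consists of three stars with $a$, $b$ and $c$ nodes, whose centers form a path in that order. Clusters are connected and are not singletons, so only the two edges between centers can be cut. Chains give us two rules.

> **(R1)** If $a\bowtie b$ and $a<b$, then $a\bowtie(b-a)$.

The $(a,b-a,a)$-chain is a thinning of the $(a,b)$-barbell, so one of its two central edges is cut. By symmetry both are.

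> **(R2)** If $a\bowtie b$ and $c\bowtie(a+b)$, then $c\bowtie b$ or $(c+b)\bowtie a$.

The $(c,b,a)$-chain is split. If its second central edge were not cut, the last two stars would form a cluster, and hence a whole graph. But they form a thinning of the $(b,a)$-barbell. So the second edge is cut, and the two conclusions correspond to the first edge being cut or not.

View $\bowtie$ as a graph on the integers that are related to something, and call its connected components *classes*. Let $m\ge2$ be the least element of a class.

Suppose that $m\bowtie b$. Repeating (R1) relates $m$ to every positive number $b-km$ with $k\ge0$. The smallest of these is at most $m$ and lies in the class, so it equals $m$. Hence $m$ divides $b$, and $m\bowtie m$.

Next we show, by induction on $b$, that $m\bowtie b$ and $b\bowtie c$ imply $m\bowtie c$. This is immediate for $b=m$. Otherwise $m\bowtie(b-m)$, and (R2) gives
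$$c\bowtie(b-m)\qquad\text{or}\qquad(c+b-m)\bowtie m.$$
In the first case we use the induction hypothesis. In the second, $b-m$ is a multiple of $m$, so repeating (R1) gives $m\bowtie c$.

Thus $m$ is related to every member of its class. We have shown:

> **(P)** The least element $m\ge2$ of a class divides every member. The class contains every positive multiple of $m$ below any of its members.

The cluster sizes of a split connected graph lie in one class, which proves the theorem. ∎

## 6 Balanced Block Clustering

One might now expect connected components to be the only rich admissible function. In fact every divisor allowed by Theorem 7 occurs.

A *block* of a graph is a bridge or a maximal 2-connected subgraph. The *load* of a node $u$ in a block $B$ is the size of the component containing $u$ after the edges of $B$ are deleted. The loads in $B$ add up to the size of the component of the graph that contains $B$.

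**Definition 6 (Balanced block clustering).** Let $m\ge2$. A block is *$m$-balanced* if all its loads are multiples of $m$. The clustering $F_m(G)$ consists of the components that remain when the edges of all $m$-balanced blocks are deleted.

For example, $F_2$ divides a path on six nodes into three pairs, and $F_3$ divides it into two triples.

**Theorem 8.** *$F_m$ is admissible and rich for every $m\ge2$.*

*Proof.* Permutation invariance, scale invariance and locality are immediate. A clique with at least two nodes is one block with all loads equal to $1$, which gives richness.

The cut edges are exactly the edges of balanced blocks. As $F_m$ depends only on which edges are present, it suffices to check consistency for two operations.

*Adding an edge $uv$ inside a cluster.* All paths from $u$ to $v$ use the same sequence of blocks $B_1,\dots,B_k$, and none of these is balanced. They merge with $uv$ into a block $B'$. Other blocks and their loads do not change. All nodes of $B_1$, with at most one exception, have the same load in $B'$ as in $B_1$, and the two blocks have the same total load. So if $B'$ were balanced, $B_1$ would be too. Hence the same edges are cut as before.

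*Deleting an edge of a balanced block $B$.* The remaining edges of $B$ form blocks whose loads are sums of loads of $B$, so these blocks are balanced. Loads in other blocks change only if $B$ is a bridge, and then by a multiple of $m$. Hence the same edges are kept as before. ∎

**Corollary 9.** *A partition with at least two clusters is returned on some connected graph by some rich admissible function if and only if its cluster sizes have a common divisor greater than one. A tree is split by some rich admissible function if and only if one of its edges divides it into parts whose sizes are not coprime.*

*Proof.* Necessity follows from Theorem 7, since both sides of a cut edge in a tree are unions of clusters. If $m\ge2$ divides all cluster sizes, make the clusters into cliques and join them in a row by single edges. These bridges are $m$-balanced, while all loads in the cliques are $1$ modulo $m$. So $F_m$ returns the partition. In a tree, $F_m$ cuts any edge whose two sides have sizes divisible by $m$. ∎

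When only one odd prime is available, we can say exactly which graphs can be split, and how finely.

**Theorem 10.** *Let $G$ be connected with $p^k$ nodes, where $p$ is an odd prime and $k\ge1$. Then $F_p(G)$ refines $F(G)$ for every rich admissible $F$. Hence some rich admissible function splits $G$ if and only if $G$ has a $p$-balanced block.*

This is proved in Appendix C.

### 6.1 Relation to Other Axioms

Van Laarhoven and Marchiori motivate locality by the wish that a new node should not disturb distant clusters. Willson and Warnow ask that two large equal cliques joined by one edge be separated. Property (P) bears on both.

**Corollary 11.** *Let $F$ be rich and admissible.*

*(a) If a connected graph $G'$ arises by adding one node to a connected graph $G$, then $F(G)$ and $F(G')$ have no cluster in common.*

*(b) The $(g,g)$-barbell is whole for infinitely many $g$.*

*Proof.* (a) A common cluster $c$ omits the new node, so $G'$ is split. The new node is not a singleton, so $c$ also omits an old node, and $G$ is split. The least element of the class of $|c|$ then divides both $|V|$ and $|V|+1$, which is impossible.

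(b) Suppose that $g\bowtie g$ for all large $g$. Rule (R2) with $a=b=g$ and $c=2g$ gives $2g\bowtie g$ or $3g\bowtie g$, and by (R1) the latter implies the former. So the class of $g$ contains every $2^jg$, and by (P) every multiple of $g$. Then $g$ and $g+1$ both lie in the class of $g(g+1)$, contradicting (P). ∎

By (a), connected components is the only rich admissible function for which attaching a new node to one cluster always leaves the other clusters intact. By (b), no rich admissible function satisfies the pair-of-cliques axiom of Willson and Warnow. Their connectivity axiom asks that the minimum cut of a cluster grow with its size. By Lemma 2(c), no non-trivial admissible function satisfies it.

These conclusions cover their unweighted setting, since a function on unweighted graphs extends to ours by ignoring loops and the values of positive weights.

## 7 Conclusion and Open Questions

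| | Permutation invariance | Scale invariance | Consistency | Locality | Richness |
|---|:-:|:-:|:-:|:-:|:-:|
| Connected components | ✓ | ✓ | ✓ | ✓ | ✓ |
| Balanced block clustering | ✓ | ✓ | ✓ | ✓ | ✓ |
| Clique closure, $r\ge3$ | ✓ | ✓ | ✓ | ✓ | − |
| Components of edges of weight $\ge1$ | ✓ | − | ✓ | ✓ | ✓ |

*Table 1: Four clustering functions and their properties.*

Zero weights admit infinitely many permutation invariant and local solutions of Kleinberg's axioms. All of them keep 2-connected graphs whole, and split other connected graphs only when a divisibility condition holds. These two conclusions need full richness, as the 3-clique closure shows. The degree bound of Theorem 3 does not. All our restrictions rely on a single clustering being chosen on symmetric graphs, so they do not apply to methods that return several optima.

We have not listed all rich admissible functions, and three questions remain. Which graphs can be split when the number of nodes is not an odd prime power? Does Theorem 7 hold without locality? And how does the best bound in Theorem 3 grow with $s$? Our results place it between linear and quartic.

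## Appendix A. Proof of Theorem 3 (Degrees Between Clusters are Bounded)

Let $L=s(s+1)$ and $M=3L^2$, so that the claimed bound is $11M$. We use the standard fact that, for coprime $h$ and $h'$, every integer at least $(h-1)(h'-1)$ is a sum of copies of $h$ and $h'$.

A *hub graph* consists of disjoint thick stars and one further node $x$, adjacent to exactly their cores. A thick star without leaves is a *petal*, and a hub graph with only petals is a *flower*.

By Lemmas 1(b), 2(b) and 2(d), each thick star in a hub graph lies in one cluster, and $x$ is not a singleton. So at least one thick star is in the cluster of $x$, and we call those *accepted*. Each of the others is a cluster by itself, and is *rejected*. By symmetry, thick stars with the same size and core size are treated alike.

**Lemma 12.** *A flower with two petals, each of size at least $M$, is whole.*

*Proof.* A flower whose petals all have the same size is whole, by symmetry.

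Next take a flower whose petals have sizes at least $s^2$, with a sum divisible by $L$. Suppose that it is split. Thin it to a flower with petals of sizes $s$ and $s+1$. There the rejected petals are exactly those of one size $h$. Since $h$ divides $L$, it divides the total size of the accepted petals. So the completion can be thinned to a flower with all petals of size $h$, contradicting Lemma 1(d). Such flowers are therefore whole.

Finally, suppose that the flower in the lemma is split. As $L$ is even, $L-1$ and $L+1$ are coprime. Since $M=L(L-1)+L(L+1)+L^2$, we can thin the flower to one with petals of sizes $L-1$ and $L+1$, at least $L$ of each. All petals of one size are rejected. Remove at most $L-1$ of them, so that the total size of the remaining petals is divisible by $L$. By restriction the result is still split. Since $L-1\ge s^2$, this contradicts the previous paragraph. ∎

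Together with Lemma 1(d), this gives:

> **(∗)** If all thick stars of a hub graph have at least $M$ nodes, then every petal is accepted.

Let $H_t(a,b)$ consist of disjoint cliques $A$ and $B$ of sizes $a$ and $b$, with edges from one node $x\in A$ to $\min(t,b)$ nodes of $B$. For $a>M$ and $M\le b\le t$ this graph is whole by Lemma 12.

**Lemma 13.** *Suppose that $H_t(a,b)$ is split, where $a>M$ and $b,t\ge M$.*

*(i) If $a-b>M$, then $H_t(a-b,b)$ is split.*

*(ii) If $b-a\ge M$, then $H_t(a,b-a)$ is split.*

*(iii) If $b\ge t\ge3M$, then $H_{t-2M}(a+2M,b-2M)$ is split.*

*Proof.* (i) Thin to a hub graph at $x$ with one petal of size $a-b-1$ and two thick stars of size $b$ and core size $\min(t,b)$. One of these two uses the nodes of $B$, and the other lies inside $A\setminus\{x\}$. By (∗) the petal is accepted, so both of them are rejected. The completion of one of them together with the cluster of $x$ is $H_t(a-b,b)$.

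(ii) Divide $B$ into a set $A'$ of size $a$ and a set $B'$ of size $b-a$, where $B'$ contains a set $Y$ of $\min(t,b-a)$ neighbors of $x$. Choose $x'\in A'$. Keep only the cliques $A$ and $A'$, the thick star on $B'$ with core $Y$, and the edges from $x$ and $x'$ to $Y$. This thinning has an automorphism that exchanges $A$ and $A'$.

By Lemma 2, each of $A\setminus\{x\}$ and $B'$ lies in one cluster, and $x$ is not a singleton. If $x$ were separated from $A\setminus\{x\}$, then that set would be a cluster, and $x$ would be in the cluster of $B'$. The completion of these two clusters would contradict Lemma 12. So $A$ lies in one cluster, and likewise $A'$. Since the graph is split, symmetry and connectedness force the clusters to be $A$, $B'$ and $A'$. The completion of $A\cup B'$ is $H_t(a,b-a)$.

(iii) Let $J$ consist of $2M$ neighbors of $x$ in $B$. Thin to a hub graph with petals $A\setminus\{x\}$ and $J$, and a thick star on $B\setminus J$ whose core is the other $t-2M$ neighbors. By (∗) both petals are accepted, so $B\setminus J$ is rejected. The completion is the required graph. ∎

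**Lemma 14.** *$H_{8M}(a,b)$ is whole for all $a>M$ and $b\ge M$.*

*Proof.* First, $H_{6M}(a,b)$ is whole for $M<a\le5M$ and $b\ge M$. Indeed, a counterexample with least $b$ has $b>6M$ by Lemma 12, and then Lemma 13(ii) gives a smaller one.

Now take a counterexample to the lemma with least $a+b$. Then $b>8M$ by Lemma 12, and $|a-b|\le M$ by Lemma 13(i) and (ii). Applying (iii) and then (i) shows that
$$H_{6M}(a-b+4M,\;b-2M)$$
is split. Its first clique has between $3M$ and $5M$ nodes, which contradicts the first paragraph. ∎

It remains to deal with nodes in small clusters.

*Proof of Theorem 3.* Suppose that a node $x$ in a cluster $A$ has at least $11M$ neighbors in another cluster $B$. Lemmas 2(d), 1(d) and 14 give $2\le|A|\le M$.

By restriction and consistency we obtain a graph $G$ with $F(G)=\{A,B\}$ of the following form. All weights inside $A$ and inside $B$, loops included, have one positive value. The only other edges join $x$ to $11M$ nodes of $B$, and these also have a common weight.

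For $M\le j\le3M$, let $J$ be a set of $j$ neighbors of $x$ in $B$, and let $G_j=G[A\cup J]$. We claim that
$$F(G_j)=\{A,J\}.\tag{1}$$

Form $G'$ from $G$ by deleting edges inside $B$ only. Keep the clique $J$, and a thick star on $B\setminus J$ whose core is the remaining neighbors of $x$, of which there are at least $8M$. By Lemma 2, each of $J$ and $B\setminus J$ lies in one cluster of $F(G')$.

They lie in different clusters. Otherwise $G$ would be a consistent improvement of $G'$, so that $F(G')=\{A,B\}$, although $B$ is disconnected in $G'$.

Moreover, neither lies in the cluster of $x$. Otherwise that cluster would have more than $M$ nodes, the other set would be a cluster by itself, and their completion could be thinned to a graph covered by Lemma 14.

As $x$ is not a singleton, its cluster contains a node of $A\setminus\{x\}$, and by symmetry all of them. So $F(G')=\{A,J,B\setminus J\}$, and restriction gives (1).

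Now let $h=|A|-1$, and choose $k$ with $M\le kh\le2M$. Form $G''$ from $G_M$ by attaching to $x$ another $k$ copies of $A\setminus\{x\}$, with the same weights. Then $G''$ is a thinning of $G_{M+kh}$, so it is split by (1). Its clique $J$ of size $M$ lies in one cluster.

If the cluster of $x$ meets one of the $k+1$ copies, then by symmetry it contains all of them. The only other cluster is $J$, and the completion contradicts Lemma 12.

Otherwise the cluster of $x$ is $J\cup\{x\}$, and by connectedness each copy is a union of clusters. By restriction, $J\cup\{x\}$ is then a cluster of $F(G_M)$. This contradicts (1). ∎

## Appendix B. Proof of Theorem 6 (2-Connected Graphs are Whole)

A cycle in an edge-colored graph is *properly colored* if consecutive edges have different colors.

**Theorem (Yeo, 1997).** *A finite non-empty edge-colored graph without a properly colored cycle has a vertex $z$ such that no component of the graph minus $z$ is joined to $z$ by edges of more than one color.*

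Since locality is not assumed, we do not use Lemma 1.

*Step 1: if all components of $G$ are cliques, then they are its clusters.* Let $C$ be the partition into components, and choose $G_0$ with $F(G_0)=C$. Adding $1$ to each loop of $G$ and scaling up leaves $F(G)$ unchanged. For a large enough scale, the result is a $C$-consistent improvement of $G_0$.

*Step 2: clusters are connected.* Delete all cut edges and make each remaining component a clique. This is a consistent improvement, so by Step 1 those components are the clusters.

*Step 3: the completion of a union $U$ of two or more clusters has no spanning star or spanning cycle.* Suppose that $S$ is one. Form $G'$ from $G$ by completing $U$ and deleting the edges that leave it, so that $F(G')=F(G)$. Form $H$ from $G'$ by replacing $G'[U]$ with $S$, without loops and with a common edge weight below all positive weights of $G'$.

The automorphisms of $H$ act transitively on the edges of $S$, so $F(H)$ cuts none of them or all of them. If it cuts none, then $U$ lies in one cluster and $G'$ is a consistent improvement of $H$. This contradicts $F(G')=F(G)$.

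If it cuts all, then the nodes of $U$ are singletons by Step 2. Make all clusters of $F(H)$ into cliques, and delete all cut edges except one edge of $S$. By consistency that edge is still cut, which contradicts Step 1.

*Step 4: finding a cut node.* Let $G$ be connected and split. It has no singleton cluster, because the completion of a singleton and an adjacent cluster has a spanning star.

Build a connected graph $Y$ with one vertex for each cluster and one for each cut edge. Join the vertex of a cut edge $ij$ to the cluster of $i$ with color $i$, and to the cluster of $j$ with color $j$.

A properly colored cycle in $Y$ would pass through two or more distinct clusters, entering and leaving each at different nodes. It would give a spanning cycle in their completion, contrary to Step 3. So Yeo's theorem provides a vertex $z$.

If $z$ is a cluster, take a component of $Y-z$, and let $D$ be the union of the clusters in it. This set is non-empty, and all edges of $G$ leaving it end at one node $x\in z$. Since $z$ has another node, $x$ is a cut node.

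If $z$ is a cut edge $ij$, its two edges in $Y$ have different colors, so they lead to different components of $Y-z$. Thus $ij$ is a bridge of $G$. Both sides have at least two nodes, so $i$ is a cut node. ∎

## Appendix C. Proof of Theorem 10 (Balanced Block Clustering is Finest)

Let $C=F(G)$. By Theorem 7, on every connected graph with $p^k$ nodes, all cluster sizes are multiples of $p$.

We claim that no cycle in the completion of $G$ has both cut and uncut edges. Otherwise take a shortest such cycle $Z$. If two nodes of $Z$ lie in the same cluster, then one of the two arcs between them stays in that cluster. For if both arcs left it, replacing one by a direct edge would give a shorter cycle of the same kind.

So $Z$ passes once through each of some distinct clusters $c_1,\dots,c_\ell$, with $\ell\ge2$. As it has an uncut edge, we may assume that it leaves $c_1$ at a node $y$ and returns at a node $z\ne y$.

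Form $G'$ from the completion by deleting cut edges. Keep those of $Z$, together with a minimal set $R$ of others that keeps the graph connected. Then $F(G')=C$. Let $T$ consist of the cut edges of $G'$ and the following stars:

- in $c_1$, the star on $c_1\setminus\{y\}$ with center $z$;
- in $c_i$ for $i\ge2$, the spanning star centered at the node where $Z$ leaves $c_i$;
- in each other cluster, any spanning star.

With weights and loops inherited from $G'$, this is a spanning tree. Each of its edges outside $R$ has a side whose size is $1$ or $2$ modulo $p$:

- For a cut edge of $Z$, one side consists of $y$ and entire clusters.
- For the star edge between distinct entry and exit nodes of $c_i$ with $i\ge2$, one side consists of $y$, the entry node and entire clusters.
- For any other star edge, one side consists of its non-central node and entire clusters.

Both sides of an edge cut by $F(T)$ have sizes divisible by $p$. Since $p$ is odd, $F(T)$ can only cut edges of $R$. Hence $F(T)$ is coarser than $C$, and it merges $c_1,\dots,c_\ell$. But then $G'$ is an $F(T)$-consistent improvement of $T$, so $F(G')=F(T)\ne C$. This contradiction proves the claim.

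Any two edges of a block lie on a common cycle. So a block of $G$ that contains a cut edge consists entirely of cut edges. Deleting them leaves components that are unions of clusters, so the block is $p$-balanced. Every edge cut by $F$ is therefore cut by $F_p$, and $F_p(G)$ refines $F(G)$. The last statement of the theorem follows from Theorem 8. ∎
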